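# A short proof of asymptotic stability of primal-dual dynamics for convex problems with multiple non-smooth regularizers

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We revisit the primal-dual gradient flow of the proximal augmented Lagrangian for minimizing a smooth convex function plus several proper, closed, convex regularizers. Ozaslan, Hassan-Moghaddam, and Jovanović showed that a nonempty compact set of saddle points is globally asymptotically stable under this flow. We give a shorter and more elementary proof, in which LaSalle's principle and the identification of the largest invariant set are replaced by one application of the chain rule to the proximal augmented Lagrangian. The Lyapunov function adapts one that Niederländer and Cortés used for different dynamics. The proof requires that a saddle point exist, does not require compactness, and shows that every trajectory converges to a single saddle point.**

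*Index Terms*— **Asymptotic stability, convex composite optimization, Lyapunov functions, primal-dual dynamics, proximal augmented Lagrangian.**

## I. Introduction

Many problems in estimation, learning, and control ask for a minimizer of a smooth convex loss to which several non-smooth convex penalties have been added. The Proximal Augmented Lagrangian (PAL) of [1] turns such a problem into the search for a saddle point of a continuously differentiable function. The gradient flow of Arrow, Hurwicz, and Uzawa [2] then applies.

Global asymptotic stability of this flow was established for one regularizer in [1, Theorem 2]. Ozaslan, Hassan-Moghaddam, and Jovanović [3, Theorem 1] treated any number of regularizers under a compactness assumption. Both proofs show that the distance to a saddle point does not increase. Since its derivative can vanish away from equilibria, they then restrict the dynamics to the set where it vanishes, differentiate again to find the largest invariant subset, verify that this subset consists of saddle points, and invoke LaSalle's principle. The same principle underlies the general criterion in [4] and the recent analysis of augmented primal-dual dynamics in [5]. For related PAL dynamics with additional variables, convergence to a point without compactness is given in [6, Theorem 1].

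The closest precedent for our method is due to Niederländer and Cortés [7, Theorem 3.3]. They avoid LaSalle's principle by adding an augmented Lagrangian to half the squared distance from its set of saddle points. Their result concerns subgradient dynamics for an exact-penalty Lagrangian that is affine in the multiplier, so it does not cover the PAL flow in general. Lyapunov functions of a similar kind also appear in work on projection networks, e.g., [8].

In this paper, we use this idea to give a short proof of the main result of [3], its Theorem 1. Along the flow, the PAL decreases because of the primal motion and increases because of the dual motion. The decrease of a multiple of the squared distance to a saddle point outweighs that increase. The sum of the two functions therefore decays at a rate no smaller than the squared speed, which forces a bounded trajectory toward an equilibrium. Our contribution is this proof; we do not claim the stability result, or the removal of compactness, as new.

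Section II states the problem and collects the textbook facts that we use. Section III-A contains the theorem and its proof, and Section III-B compares the proof with earlier ones. Section IV offers closing remarks.

## II. Problem formulation and background

The problem of interest is

$$
\underset{x \in \mathbb{R}^n}{\text{minimize}} \;\; f(x) + \sum_{i=1}^{r} g_i(T_i x) \tag{1}
$$

with matrices $T_i \in \mathbb{R}^{m_i \times n}$, a convex continuously differentiable function $f\colon \mathbb{R}^n \to \mathbb{R}$, and proper, closed, convex functions $g_i\colon \mathbb{R}^{m_i} \to \mathbb{R} \cup \{+\infty\}$. All norms are Euclidean. The optimality conditions are

$$
\nabla f(x^\star) + \sum_i T_i^T y_i^\star = 0, \qquad y_i^\star \in \partial g_i(T_i x^\star), \;\; i = 1, \ldots, r. \tag{2}
$$

If (2) holds, adding the subgradient inequalities for $f$ at $x^\star$ and for each $g_i$ at $T_i x^\star$ shows that $x^\star$ solves (1).

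For a proper, closed, convex $g$ and $\mu > 0$, the Moreau envelope is

$$
M_{\mu g}(v) := \min_z \Big( g(z) + \tfrac{1}{2\mu} \|z - v\|^2 \Big),
$$

and $\mathbf{prox}_{\mu g}(v)$ denotes the unique minimizer. It is standard [9] that $\mathbf{prox}_{\mu g}$ is $1$-Lipschitz, that $M_{\mu g}$ is convex and continuously differentiable, and that

$$
\begin{gathered}
\mu \nabla M_{\mu g}(v) = v - \mathbf{prox}_{\mu g}(v), \\
z = \mathbf{prox}_{\mu g}(v) \iff (v - z)/\mu \in \partial g(z).
\end{gathered} \tag{3}
$$

Adding two subgradient inequalities shows that subdifferentials are monotone:

$$
\langle z - z', p - p' \rangle \ge 0 \quad \text{for } p \in \partial g(z), \; p' \in \partial g(z'). \tag{4}
$$

Given $\mu_1, \ldots, \mu_r > 0$ and $y := (y_1, \ldots, y_r)$, the PAL for (1) is [1], [3]

$$
\mathcal{L}_\mu(x; y) := f(x) + \sum_i \Big( M_{\mu_i g_i}(T_i x + \mu_i y_i) - \tfrac{\mu_i}{2} \|y_i\|^2 \Big). \tag{5}
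$$

This function is convex in $x$. It is concave in $y$ because the $i$th summand is the minimum over $z$ of $g_i(z) + \langle y_i, T_i x - z \rangle + \frac{1}{2\mu_i}\|T_i x - z\|^2$, which is affine in $y_i$. Hence its set $\mathcal{S}$ of saddle points is the set of zeros of $\nabla \mathcal{L}_\mu$.

To each $(x, y)$ we associate

$$
z_i := \mathbf{prox}_{\mu_i g_i}(T_i x + \mu_i y_i), \qquad p_i := \nabla M_{\mu_i g_i}(T_i x + \mu_i y_i).
$$

By (3), we have $p_i \in \partial g_i(z_i)$ and

$$
\nabla_x \mathcal{L}_\mu = \nabla f(x) + \sum_i T_i^T p_i, \qquad \nabla_{y_i} \mathcal{L}_\mu = \mu_i (p_i - y_i) = T_i x - z_i. \tag{6}
$$

Thus $\nabla_{y_i} \mathcal{L}_\mu = 0$ is equivalent to $p_i = y_i$, to $z_i = T_i x$, and, by (3), to $y_i \in \partial g_i(T_i x)$. It follows that $\mathcal{S}$ is exactly the set of solutions of (2).

## III. Global asymptotic stability of primal-dual gradient flow

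In this section, we prove the stability theorem and then identify the steps of earlier proofs that are no longer needed.

### A. Arrow-Hurwicz-Uzawa dynamics

The state $w := (x, y)$ evolves according to

$$
\dot{x} = -\nabla_x \mathcal{L}_\mu(x; y), \qquad \dot{y} = \nabla_y \mathcal{L}_\mu(x; y). \tag{7}
$$

This is system (10) of [3], and its equilibrium set is $\mathcal{S}$. Global asymptotic stability of $\mathcal{S}$ has the usual meaning. For every $\epsilon > 0$ there is $\delta > 0$ such that solutions starting within $\delta$ of $\mathcal{S}$ stay within $\epsilon$ of it, and $\operatorname{dist}(w(t), \mathcal{S}) \to 0$ for every solution.

*Assumption 1:* The function $f$ is convex and differentiable, $\nabla f$ is Lipschitz continuous, and each $g_i$ is proper, closed, and convex.

*Assumption 2:* Conditions (2) have a solution, i.e., $\mathcal{S} \neq \emptyset$.

*Remark 1:* Assumption 1 is the same as in [3]. It makes the right-hand side of (7) globally Lipschitz, so solutions exist for all $t \ge 0$ and are unique. Assumption 2 is implicit in [3], whose proof begins by selecting an equilibrium, and it is necessary because an empty set attracts no trajectory. We omit the further hypothesis of [3] that the solution set of (1) and the sets $\partial g_i(T_i x^\star)$ are compact.

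*Theorem 1:* Under Assumptions 1 and 2, and for any $\mu_1, \ldots, \mu_r > 0$, the set $\mathcal{S}$ is globally asymptotically stable for (7). Every trajectory converges to a point of $\mathcal{S}$, and $x^\star$ solves (1) for every $(x^\star, y^\star) \in \mathcal{S}$.

*Proof:* The last claim was shown in Section II. Fix any $w^\star \in \mathcal{S}$, let a tilde denote the difference between a quantity and its value at $w^\star$, and set $\bar{\mu} := \max_i \mu_i$. Since the gradients (6) vanish at $w^\star$, dynamics (7) give

$$
\begin{gathered}
\dot{\tilde{x}} = -(\nabla f(x) - \nabla f(x^\star)) - \sum_i T_i^T \tilde{p}_i, \\
T_i \tilde{x} = \tilde{z}_i + \dot{\tilde{y}}_i, \qquad \tilde{y}_i = \tilde{p}_i - \dot{\tilde{y}}_i / \mu_i.
\end{gathered} \tag{8}
$$

Therefore $V := \frac{1}{2} \|w - w^\star\|^2$ satisfies

$$
\begin{aligned}
\dot{V} &= -\langle \tilde{x}, \nabla f(x) - \nabla f(x^\star) \rangle - \sum_i \big( \langle T_i \tilde{x}, \tilde{p}_i \rangle - \langle \tilde{y}_i, \dot{\tilde{y}}_i \rangle \big) \\
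&= -\langle \tilde{x}, \nabla f(x) - \nabla f(x^\star) \rangle - \sum_i \big( \langle \tilde{z}_i, \tilde{p}_i \rangle + \|\dot{\tilde{y}}_i\|^2 / \mu_i \big) \\
&\le -\|\dot{\tilde{y}}\|^2 / \bar{\mu},
\end{aligned} \tag{9}
$$

where the inequality uses (4) for $f$ and for each $g_i$. So the distance from $w(t)$ to *every* point of $\mathcal{S}$ is nonincreasing. This proves stability, with $\delta = \epsilon$, and shows that the closure $K$ of $\{w(t) \mid t \ge 0\}$ is compact.

By the chain rule and (7),

$$
\tfrac{\mathrm{d}}{\mathrm{d}t} \mathcal{L}_\mu = -\|\dot{x}\|^2 + \|\dot{y}\|^2.
$$

Adding $2\bar{\mu}$ times (9) and using $\dot{\tilde{y}} = \dot{y}$ yields

$$
\tfrac{\mathrm{d}}{\mathrm{d}t} \big( \mathcal{L}_\mu + 2 \bar{\mu} V \big) \le -\|\dot{x}\|^2 - \|\dot{y}\|^2 = -\|\nabla \mathcal{L}_\mu\|^2. \tag{10}
$$

The continuous function $\|\nabla \mathcal{L}_\mu\|$ attains its minimum over $K$ at some $\bar{w}$. If this minimum were positive, (10) would drive $\mathcal{L}_\mu + 2\bar{\mu} V$ to $-\infty$, which is impossible for a continuous function on $K$. Hence $\bar{w} \in \mathcal{S}$. Now $\|w(t) - \bar{w}\|$ is nonincreasing because $\bar{w} \in \mathcal{S}$, and its infimum is zero because $\bar{w} \in K$. Thus $w(t) \to \bar{w}$. ∎

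### B. Comparison with earlier proofs

Estimate (9) appears, with an additional negative term, in [1] and [3]. That term comes from cocoercivity of $\nabla f$ (the Baillon-Haddad theorem) and is used there to show that $\nabla f(x) = \nabla f(x^\star)$ wherever $\dot{V} = 0$. We never examine the set where $\dot{V} = 0$, so monotonicity suffices.

The main saving comes after (9). Inequality (10) and the extreme value theorem replace the restricted dynamics, the second differentiation, the identification of the largest invariant set with $\mathcal{S}$, and LaSalle's principle. The facts behind that principle, namely invariance of limit sets and continuous dependence on initial conditions, are not used either.

The function in (10) is modeled on that of [7]. There it is built from the distance to a compact saddle set, and a Schur complement argument shows that it is positive definite and coercive. Here $V$ alone supplies stability and boundedness, so we need only continuity of $\mathcal{L}_\mu + 2\bar{\mu} V$ in addition to (10). Our last step, which recenters the distance at $\bar{w}$, is the classical Fejér monotonicity argument [9], also used in [4].

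*Remark 2:* Under Assumptions 1 and 2, the same two inequalities give a convergence rate. By (5), $\mathcal{L}_\mu$ equals the optimal value $\mathcal{L}^\star$ of (1) everywhere on $\mathcal{S}$. Integrating (10) and using $w(t) \to \bar{w} \in \mathcal{S}$ gives

$$
\int_0^\infty \|\dot{w}\|^2 \, \mathrm{d}t \le \mathcal{L}_\mu(w(0)) - \mathcal{L}^\star + \bar{\mu} \|w(0) - w^\star\|^2.
$$

Relations (8) and (9) remain valid when $w^\star$ is replaced by any second solution of (7). Hence $\|w(t+h) - w(t)\|$ is nonincreasing in $t$ for every $h > 0$. Dividing by $h$ and letting $h \to 0$ shows that $\|\dot{w}(t)\| = \|\nabla \mathcal{L}_\mu(w(t))\|$ is nonincreasing as well. Therefore, for all $t > 0$,

$$
\|\nabla \mathcal{L}_\mu(w(t))\|^2 \le \frac{\mathcal{L}_\mu(w(0)) - \mathcal{L}^\star + \bar{\mu} \operatorname{dist}^2(w(0), \mathcal{S})}{t}.
$$

## IV. Concluding remarks

We have given an elementary proof that, for convex problems with a Lipschitz-smooth term and any number of proper, closed, convex regularizers, the saddle set of the PAL is globally asymptotically stable under the primal-dual gradient flow whenever it is nonempty. Monotonicity bounds the squared dual speed by the rate of decrease of the squared distance to a saddle point, and differentiating the PAL then controls the primal speed. This recovers [3, Theorem 1] in full, for all positive parameters $\mu_i$ and all matrices $T_i$, without an invariance principle.

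## References

[1] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Trans. Automat. Control*, vol. 64, no. 7, pp. 2861–2868, 2019.

[2] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[3] I. K. Ozaslan, S. Hassan-Moghaddam, and M. R. Jovanović, "On the asymptotic stability of proximal algorithms for convex optimization problems with multiple non-smooth regularizers," in *Proceedings of the 2022 American Control Conference*, Atlanta, GA, 2022.

[4] P. You and E. Mallada, "Saddle flow dynamics: Observable certificates and separable regularization," 2020, arXiv:2009.14714.

[5] K. Liu, M. Chen, S. Xiong, and Y. Xia, "Equilibrium bias and convergence in augmented primal-dual dynamics with sampled constraints," 2026, arXiv:2609.13925.

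[6] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," 2024, arXiv:2408.15969.

[7] S. K. Niederländer and J. Cortés, "Distributed coordination for nonsmooth convex optimization via saddle-point dynamics," arXiv:1606.09298 (whose numbering we follow); journal version in *J. Nonlinear Sci.*, vol. 29, no. 4, pp. 1247–1272, 2019.

[8] Q. Liu and J. Wang, "A second-order multi-agent network for bound-constrained distributed optimization," *IEEE Trans. Automat. Control*, vol. 60, no. 12, pp. 3310–3315, 2015.

[9] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.
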